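\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The onset of order for Markov chains with weak log-linear competition in dimensions three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
We study the stationary distribution of birth-and-death processes on $\Z^d$ with log-linear rates, self-damping of strength $a$ and competition of strength $b$ between neighbours. For $d\ge3$, small $a$ and $b$, and sufficiently large buffers, we show that the threshold for checkerboard order is $b\asymp a^{2/3}$. The diffusion limit of the model, a system of reflected Ornstein--Uhlenbeck processes, never orders: for $a>0$ and every $b\ge0$ its Gibbs measure is unique, and its spectral gap on any finite graph is at least $2a$. For $d\ge3$ the same proof gives the exact coupling above which the arithmetic Ising model is ordered at all sufficiently high temperatures.
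}
\end{abstract}

\section{Introduction}

Puhalskii and Shcherbakov \cite{PS} consider birth-and-death processes with log-linear interaction on a fixed finite graph. They divide the interaction parameters by $n$ and obtain reflected Ornstein--Uhlenbeck processes in the limit. They also observe that, with buffers of size one, the stationary distribution of the chain is an Ising model, for which the main issue is the phase transition on large graphs.

We ask what happens to this phase transition on the way to the diffusion limit when the interaction is competitive. It turns out that the limit has no transition, however strong the competition is. The chain does have one, which is caused by the rounding of its components to integers. On $\Z^d$ with $d\ge3$ and with large buffers, it occurs when the competition parameter is amplified by a factor of order $n^{1/3}$.

\section{The model}

Let $G=(V,E)$ be a finite graph and let $1\le N\le\infty$. Consider the continuous time Markov chain (CTMC) with integer components $0\le x_v\le N$, $v\in V$, in which, within these limits,
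\[
x_v\to x_v+1\ \text{ at rate }\ e^{\alpha x_v+\beta\sum_{u\sim v}x_u},\qquad
x_v\to x_v-1\ \text{ at rate }\ e^{\gamma|\beta|}.
\]
We assume that
\[
a:=-\alpha\ge0,\qquad b:=-\beta>0,\qquad \gamma\ge0,\qquad a+\gamma>0 .
\]
The chain of \cite{PS} has $\gamma=0$. For $N=\infty$ its long term behaviour on finite graphs was classified in \cite{JVS}. In queueing terms, $\gamma>0$ provides spare service capacity. By detailed balance, the stationary distribution is
\begin{equation}\label{mu}
\mu(x)=\frac1Z\,e^{-bH(x)}\prod_{v\in V}\rho(x_v),
\end{equation}
where
\[
H(x)=\sum_{uv\in E}x_ux_v,\qquad \rho(k)=e^{-ak(k-1)/2-\gamma bk}\,\mathbf 1_{\{k\le N\}} .
\]
For $\gamma=0$, the diffusion limit of \cite{PS} has the stationary distribution
\begin{equation}\label{nu}
\nu(dx)\propto e^{-a|x|^2/2-bH(x)}dx,\qquad x\in\R_+^V .
\end{equation}

The closest earlier work concerns \emph{entropic order}, that is, order which persists at arbitrarily high temperature \cite{Han}. For $a=0$ and $N=\infty$, the measure \eqref{mu} is the \emph{arithmetic Ising model} of Huang, Komargodski, Lucas, Popov and Sulejmanpasic \cite{Huang}, with $b$ as the inverse temperature. Using mean field theory, an expansion in the number of species and simulations, they predict that on $\Z^2$ the model is ordered for small $b$ exactly when $\gamma<2$. They also estimate, in the plane, that a quadratic self-interaction melts this order at what in our notation is $b\asymp a^{1/2}$.

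Andriolo, Nguyen, Richards and Sulejmanpasic \cite{And} establish order for the interaction $(x_ux_v)^p$ with $p>1$, and give a Peierls argument for $p=1$ and small $\gamma$. They leave open whether there is order for large $\gamma$. See also \cite{Mehta}. We prove the disordered half of the prediction of \cite{Huang} in every dimension, which answers the question in \cite{And}. For $d\ge3$ we also prove the ordered half, with the critical value $\gamma=d$, and show that the melting exponent is $2/3$.

The exponent has a simple explanation. For real spins and $a=\gamma=0$, the weight on a regular bipartite graph is unchanged if the spins of one sublattice are multiplied by a constant and those of the other are divided by it. A symmetry of this kind was noticed in \cite{Huang}. Suppose that the two sublattices carry spins of sizes $\ell$ and $1/(b\ell)$. Rounding down to integers gains free energy of order $b\ell$ per vertex, while self-damping costs $a\ell^2$. The optimal value $\ell\asymp b/a$ exceeds the symmetric value $b^{-1/2}$ when $b^3\gg a^2$. Near the threshold the gain per vertex tends to zero, so it has to be detected in large blocks, against the fluctuations of a massless field.

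Section~\ref{main} recalls the chessboard estimates and states the main result, which is proved in Section~\ref{proof}. Section~\ref{diff} treats the diffusion limit, and Section~\ref{open} poses an open problem.

\section{Chessboard estimates and the main result}\label{main}

Let $V=(\Z/M\Z)^d$, where $M$ is a power of $2$. Let $K<M$ be a power of $2$ and let $B_K=\{0,\dots,K\}^d$. Successive reflections in the hyperplanes $\{v_i\in K\Z\}$ map $B_K$ onto each of the $|V|/K^d$ blocks $B_K+Kt$. If $f$ depends on the variables in $B_K$, write $\vartheta_tf$ for its reflected copy in $B_K+Kt$.

A nearest-neighbour Gibbs distribution that is invariant under the reflections in all coordinate hyperplanes through vertices is reflection positive for them. Reflection positivity implies that, for nonnegative $f_t$,
\begin{equation}\label{chess}
\E\prod_t\vartheta_tf_t\le\prod_t\|f_t\|_K,\qquad\text{where}\quad
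\|f\|_K=\Big(\E\prod_t\vartheta_tf\Big)^{K^d/|V|},
\end{equation}
and that $\|\mathcal A\cup\mathcal A'\|_K\le\|\mathcal A\|_K+\|\mathcal A'\|_K$ for events. See \cite{FILS} and \cite[Section 5]{Biskup}. We call $\bigcap_t\vartheta_t\mathcal A$ the \emph{dissemination} of $\mathcal A$.

We also use the Brascamp--Lieb inequality \cite{BL}. For a probability density $e^{-\mathcal U}$ on a Euclidean space with $\nabla^2\mathcal U$ positive definite, it states that
\begin{equation}\label{BL}
\Var f\le\E\big((\nabla^2\mathcal U)^{-1}\nabla f,\nabla f\big).
\end{equation}

A \emph{Gibbs measure} on $\Z^d$ is a probability measure whose conditional distributions in finite sets are given by the weights in \eqref{mu}. Put $\Delta=2d$ and $\sigma_v=(-1)^{v_1+\dots+v_d}$. Call $v$ even if $\sigma_v=1$ and odd otherwise.

\begin{theorem}\label{thm}
\begin{enumerate}
\item[(i)] Let $d\ge1$, $a\le1$ and $b\le a^{2/3}/(4d)$. Then the Gibbs measure is unique, for all $\gamma$ and $N$.
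\item[(ii)] Let $d\ge1$ and $\gamma\ge d$. Then the Gibbs measure is unique, for all $a$, $b$ and $N$.
\item[(iii)] Let $d\ge3$ and $0\le\gamma<d$. There is $\kappa_0=\kappa_0(d,\gamma)>0$ such that, if
\[
\kappa:=\max\big(\sqrt b,\ a\,b^{-3/2}\big)\le\kappa_0\qquad\text{and}\qquad N\ge\sqrt{a^{-1}\log(1/a)}
\]
(with $N=\infty$ if $a=0$), then the Gibbs measure is not unique. Moreover, there is a Gibbs measure, invariant under even translations, whose mean is strictly larger at even vertices than at odd ones.
\end{enumerate}
\end{theorem}

The following two special cases are immediate. The first concerns the scaling of \cite{PS}.

\begin{corollary}
Let $d\ge3$, $\gamma=0$ and $\alpha<0$. Let $\beta_n<0$, $\beta_n/n\to0$ and $N_n/\sqrt{n\log n}\to\infty$. For large $n$, the model with parameters $\alpha/n$, $\beta_n/n$, $N_n$ has a unique Gibbs measure if $|\beta_n|\le(\alpha^2n)^{1/3}/(4d)$. It has more than one if $|\beta_n|\ge C(\alpha^2n)^{1/3}$, where $C$ depends only on $d$.
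\end{corollary}

\begin{corollary}
Let $a=0$ and $N=\infty$. If $\gamma\ge d\ge1$, then the Gibbs measure is unique for every $b>0$. If $d\ge3$ and $0<\gamma<d$, then there is more than one Gibbs measure for all sufficiently small $b$.
\end{corollary}

\section{The proof of Theorem~\ref{thm}}\label{proof}

The letters $c,C$ stand for positive constants that depend only on $d$ and $\gamma$ and may change from line to line.

\subsection*{Uniqueness}

Given the other spins, $x_v$ has the distribution $p_s(k)\propto\rho(k)e^{-sk}$ with $s=s_v:=b\sum_{u\sim v}x_u$. Let $m(s)$ and $D(s)=-m'(s)>0$ be the mean and the variance of $p_s$.

\begin{lemma}\label{uniq}
Suppose that, for some constant $\omega$, the function
\[
\Phi(s)=(s+\omega\Delta b)(m(s)+\omega)
\]
is strictly increasing on $\R_+$. Then the Gibbs measure is unique.
\end{lemma}

\begin{proof}
Write $x\preceq x'$ if $\sigma_v(x'_v-x_v)\ge0$ for all $v$. The weights are log-supermodular for this order, so the finite-volume distributions increase with the boundary condition (see \cite[Section 4]{GHM}). The zero boundary condition is maximal for an $\ell^1$-ball of even radius about the origin, and minimal for one of odd radius. Each spin is conditionally dominated by $p_0$, which gives tightness and finite moments.

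The monotone limits along these balls are therefore the maximal and the minimal Gibbs measures, $\mu^+$ and $\mu^-$. They are invariant under the automorphisms of $\Z^d$ that preserve parity, and a unit shift exchanges them.

Conditioning on the spins other than $x_v$ gives
\[
\mu^+\big(\Phi(s_v)\big)=b\sum_{u\sim v}\mu^+\big((x_u+\omega)(x_v+\omega)\big).
\]
The parity-preserving automorphisms act transitively on edges, so the right-hand side is the same for even and for odd $v$. Hence $\mu^+(\Phi(s_v))=\mu^-(\Phi(s_v))$ for all $v$. In a monotone coupling of $\mu^+$ and $\mu^-$ the two values of $s_v$ are ordered, so they coincide almost surely. The spins at all neighbours of $v$ then coincide too. Thus $\mu^+=\mu^-$.
\end{proof}

The same coupling shows that, if $\mu^+\ne\mu^-$, then $\mu^+$ has a strictly larger mean at even vertices. So in part (iii) it suffices to prove non-uniqueness.

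Let $x$ have the distribution $p_s$ and put $\tilde s=s+\gamma b$. Shifting the summation index gives
\begin{align*}
\Cov\big(x,\,xe^{\tilde s+a(x-1)}\big)&=\E(x+1-m)(x+1)\mathbf 1_{\{x<N\}}\le D+m+1,\\
\Cov\big(x,\,(x+1)e^{-\tilde s-ax}\mathbf 1_{\{x<N\}}\big)&=\E(x-1-m)x=D-m .
\end{align*}
The functions $x\big(e^{\tilde s+a(x-1)}-e^{\tilde s}-a(x-1)\big)$ and $(x+1)\big(1-e^{-ax}\mathbf 1_{\{x<N\}}\big)$ are nondecreasing on $\Z_+$. Their covariances with $x$ are therefore nonnegative, so
\begin{equation}\label{mD}
m+1\ge(e^{\tilde s}-1)D+a\Cov\big(x,x(x-1)\big),\qquad m\ge(1-e^{-\tilde s})D .
\end{equation}
Note that $\Phi'=m+\omega-(s+\omega\Delta b)D$.

The covariance in \eqref{mD} is nonnegative, so averaging the two inequalities gives $m+\frac12\ge D\sinh\tilde s$. If $\gamma\ge d$, then $\sinh\tilde s>s+db$, and Lemma~\ref{uniq} applies with $\omega=\frac12$. This proves (ii).

If $x'$ is an independent copy of $x$, then
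\[
\Cov(x,x^2)=\tfrac12\E(x-x')^2(x+x')\ge\tfrac12\E|x-x'|^3\ge\sqrt2\,D^{3/2}.
\]
By \eqref{mD} and the inequality of arithmetic and geometric means, for $0<a\le1$,
\[
\frac{m+3/2}{D}-s\ge\frac1{2D}+a\sqrt{2D}-a\ge3\Big(\frac{a^2}4\Big)^{1/3}-a>\frac34a^{2/3}.
\]
Under the assumption of (i) the right-hand side is at least $3db$, so Lemma~\ref{uniq} applies with $\omega=\frac32$. This proves (i).

\subsection*{A massless field}

From now on $d\ge3$, $0\le\gamma<d$, and $G$ is the torus of Section~\ref{main} with $M$ large. For $y\in\R^V$ and an edge $e=uv$ put $\eta_e=y_u+y_v$. If edges are oriented from the even to the odd endpoint, then $\eta_e$ is the drop of the function $\sigma_vy_v$ along $e$. Let $\P_0$ be the probability measure on the hyperplane $\{\sum_{u\text{ even}}y_u=0\}$ with density proportional to
\begin{equation}\label{P0}
\exp\Big(\sum_vy_v-\sum_ee^{\eta_e}\Big)=\prod_e\exp\big(\eta_e/\Delta-e^{\eta_e}\big).
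\end{equation}
The law of $\eta$ does not change if the hyperplane is replaced by $\{y_w=0\}$, for any vertex $w$. In particular, $\bar\eta=\E_0\eta_e$ does not depend on $e$.

We need Gaussian bounds for $\eta$. For even convex potentials, Magazinov and Peled \cite{MP} obtained variance bounds by combining chessboard estimates with a form of \eqref{BL}. The idea of integrating out some spins before using \eqref{BL} goes back to \cite{BLL}. We use both ideas. The potential in \eqref{P0} is neither even nor uniformly convex, and we need exponential moments of a prescribed order.

A \emph{class} is the set of all edges parallel to a given axis whose other $d-1$ coordinates have prescribed parities. There are $d2^{d-1}$ classes. Each is a union of lines, is invariant under the reflections, and has exactly one edge in every unit cube. Fix a class $\mathcal C$, and put
\[
S=\sum_{e\in\mathcal C}\eta_e,\qquad d\P_\tau\propto e^{\tau S}d\P_0,\qquad|\tau|\le0.01/\Delta .
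\]
Taking $w$ in the reflecting hyperplane shows that the law of $\eta$ under $\P_\tau$ is reflection positive. So \eqref{chess} holds for functions of $\eta$.

Let $g$ be the Green function of simple random walk on $\Z^d$. For a vertex $w$ and an edge $uv$ with $u$ even, put
\[
j^w_{uv}=\sigma_w\big(g(u-w)-g(v-w)\big)/\Delta .
\]
Then $j^w\in\ell^2$, and $j^w>0$ on the edges at $w$. For adjacent $u,v\ne0$ we have $g(u)\le g(0)-1$ and $g(v)\ge g(u)/\Delta$, by the maximum principle and the mean value property. Hence $|g(u)-g(v)|\le(1-1/\Delta)(g(0)-1)$. It is known that $g(0)<1.517$ for $d=3$ and $g(0)<1.24$ for $d=4$ \cite[Section 5.9]{Finch}. Also, $g(0)$ decreases with $d$, by Jensen's inequality in its Fourier representation. Consequently,
\begin{equation}\label{flow}
j^w_e\ge-0.431/\Delta\qquad\text{for all }e .
\end{equation}

\begin{lemma}\label{local}
Let $j$ be supported on edges within distance $r$ of some vertex, with $-0.98/\Delta\le j_e\le r$. Then $\E_\tau e^{(j,\eta)}$ is bounded by a constant depending only on $d$ and $r$. Moreover, $\E_\tau\eta_e^2\le C$, and $\E_\tau e^{y_w+y_{w'}}\le C$ whenever $w$ and $w'$ are at distance $1$ or $3$.
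\end{lemma}

\begin{proof}
Let $Y(\theta)=\int\prod_e\exp(\theta_e\eta_e-e^{\eta_e})\,dy$, with one coordinate of $y$ fixed at zero. If all $\theta_e\in[0.01/\Delta,r+1]$, then $|\log Y(\theta)|\le C_r|V|$. For the upper bound, integrate over the variables $\eta_e$ of a spanning tree and bound the other factors by their maxima. For the lower bound, restrict to $|y_v|\le1$.

Shift the grid of hyperplanes so that the support of $j$ lies in the interior of a block of side $K=K(r)$. The reflected copies of $j$ have disjoint supports. Therefore $\|e^{(j,\eta)}\|_K=(Y(\theta')/Y(\theta))^{K^d/|V|}$ for some $\theta,\theta'$ in the above range, and \eqref{chess} gives the first claim. The bound on $\E_\tau\eta_e^2$ follows from it.

Let $w$ be even and $w'$ odd. Then $j^w+j^{w'}$ is a unit flow from $w$ to $w'$ on $\Z^d$. It is an $\ell^2$-limit of finitely supported unit flows. Indeed, finite cycles span a dense subspace of the divergence-free $\ell^2$ flows, because a harmonic function on $\Z^d$ with gradient in $\ell^2$ is constant. By \eqref{flow}, there is a finitely supported unit flow $j\ge-0.9/\Delta$ from $w$ to $w'$. For this flow $(j,\eta)=y_w+y_{w'}$, and the first claim applies.
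\end{proof}

\begin{lemma}\label{var}
$\Var_\tau S\le C|V|$.
\end{lemma}

\begin{proof}
Split $\mathcal C$ into four families according to the position of an edge along its line modulo $4$. It suffices to bound the variance of $\sum_{e\in\mathcal F}\eta_e$ for one family $\mathcal F$. Endpoints of different edges of $\mathcal F$ are not adjacent. Fix $y_w=0$ at a vertex off the lines of $\mathcal C$, and let $y'$ be the collection of variables at the vertices that are not endpoints of $\mathcal F$.

For $e=uv\in\mathcal F$, let $\lambda_u$ be the sum of $e^{y_{u'}}$ over the neighbours $u'\neq v$ of $u$. Define $\lambda_v$ similarly, and put $R_e=\log(\lambda_u\lambda_v)$. This is a convex function of $y'$. Given $y'$, the pairs $(\zeta_u,\zeta_v)=(e^{y_u},e^{y_v})$ are independent, with densities proportional to
\[
(\zeta_u\zeta_v)^{p-1}e^{-\lambda_u\zeta_u-\lambda_v\zeta_v-\zeta_u\zeta_v},\qquad p=1+2\tau .
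\]
Integrate out $\zeta_v$ and put $z=\zeta_u/\lambda_v$. The total mass is a constant multiple of $e^{-W(R_e)}$, where
\[
e^{-W(R)}=\int_0^\infty z^{p-1}(1+z)^{-p}e^{-qz}\,dz,\qquad q=e^R .
\]
Write $\langle\cdot\rangle$ and $\langle\cdot\,;\cdot\rangle$ for the mean and covariance under the normalised integrand. The variable $(\lambda_v+\zeta_u)\zeta_v$ has a gamma distribution with shape $p$. So, up to an additive constant, $\E_\tau(\eta_e\mid y')=h(R_e)$, where $h(R)=\langle\log\frac z{1+z}\rangle$.

Differentiation and integration by parts give
\[
\frac d{dR}\langle f\rangle=-\langle f;qz\rangle,\qquad
\langle zf'\rangle=\Big\langle f\cdot\Big(qz-\frac p{1+z}\Big)\Big\rangle .
\]
Taking $f=1$ we get $W'=\langle qz\rangle=\langle p/(1+z)\rangle>0$. Taking the increasing function $f=\log\frac z{1+z}$ we get
\[
0\le-h'=\Big\langle\frac1{1+z}\Big\rangle+\Big\langle f;\frac p{1+z}\Big\rangle\le1 .
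\]
Further, with $z'$ an independent copy of $z$,
\[
W''=-\Big\langle\frac p{1+z};qz\Big\rangle=\frac p2\Big\langle\frac{q(z-z')^2}{(1+z)(1+z')}\Big\rangle .
\]
If $q\ge1$, the events $qz\in[1,2]$ and $qz'\in[3,4]$ have probabilities at least $c$, and on them the last fraction is at least $1/(15q)$. If $q<1$, then $e^{-W}\le C(1+|R|)$. The events $z\in[1,2]$ and $qz'\in[3,4]$ then have probabilities at least $c/(1+|R|)$, and on them the fraction is at least $1/15$. Hence
\begin{equation}\label{W2}
1/W''(R)\le C(1+e^R+R^2).
\end{equation}

The marginal density of $y'$ is $e^{-\mathcal U}$, where
\[
\mathcal U=\sum_{e\in\mathcal F}W(R_e)+\sum_{e'}e^{\eta_{e'}}+\text{an affine function},
\]
and $e'$ runs over the edges that do not touch $\mathcal F$. These edges connect all remaining vertices, so $\nabla^2\mathcal U$ is positive definite. Since $W'>0$ and $R_e$ is convex,
\[
\nabla^2\mathcal U\ge\sum_{e\in\mathcal F}W''(R_e)\,\nabla R_e\otimes\nabla R_e .
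\]
By \eqref{BL}, the Cauchy--Schwarz inequality and $|h'|\le1$,
\[
\Var_\tau\sum_{e\in\mathcal F}h(R_e)\le\sum_{e\in\mathcal F}\E_\tau\frac1{W''(R_e)} .
\]
Now $e^{R_e}$ is a sum of $(\Delta-1)^2$ terms $e^{y_{u'}+y_{v'}}$ with $u',v'$ at distance $1$ or $3$. Also $R_e\ge\eta_{e'}$, where $e'$ is opposite to $e$ in a unit square. By \eqref{W2} and Lemma~\ref{local}, the last sum is at most $C|V|$. Finally, by conditional independence, the expected conditional variance of $\sum_{\mathcal F}\eta_e$ is at most $\sum_{\mathcal F}\E_\tau\eta_e^2\le C|V|$.
\end{proof}

\begin{lemma}\label{gauss}
There is $c_0=c_0(d)>0$ such that
\begin{equation}\label{GD}
\E_0e^{(j,\eta-\bar\eta)}\le e^{C\|j\|_2^2}\qquad\text{whenever }\|j\|_\infty\le c_0 .
\end{equation}
Moreover, $\E_0e^{2y_w}\le C$ for all $w\in V$.
\end{lemma}

\begin{proof}
The second derivative of $\log\E_0e^{\tau S}$ is $\Var_\tau S$. So Lemma~\ref{var} gives $\E_0e^{\tau(S-\E_0S)}\le e^{C\tau^2|V|}$. By H\"older's inequality, it suffices to prove \eqref{GD} for $j$ supported on one class. Write $e^{(j,\eta-\bar\eta)}$ as the product over unit cubes of $\exp(2^{1-d}j_e(\eta_e-\bar\eta))$, where $e$ is the edge of the class in that cube. The product of all reflected copies of such a factor is $e^{j_e(S-\E_0S)}$. Its norm in \eqref{chess} is thus at most $e^{Cj_e^2}$, which proves \eqref{GD}.

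Let $g_M$ be the mean-zero Green function of the torus. Define $j$ as $j^w$, with $g_M$ in place of $g$, minus the constant $\sigma_w/(\Delta|V|)$. Summation by parts and the constraint $\sum_{u\text{ even}}y_u=0$ give $y_w=(j,\eta)$. By symmetry, $\E_0y_w$ equals $0$ for even $w$ and $\bar\eta$ for odd $w$, and $|\bar\eta|\le C$. So it remains to bound $\E_0e^{2(j,\eta-\bar\eta)}$.

Identify the torus with a box centred at $w$. The Fourier representation shows that $g_M\to g$ pointwise. Also $\|\nabla g_M\|_2^2=\Delta g_M(0)\to\Delta g(0)=\|\nabla g\|_2^2$. Hence $j\to j^w$ in $\ell^2$, and $j\ge-0.44/\Delta$ for large $M$ by \eqref{flow}. Write $j=j'+j''$, where $j'$ is the part within distance $r$ of $w$, and fix $r=r(d)\ge3$ so that $22\|j''\|_\infty\le c_0$ for large $M$. By H\"older's inequality,
\[
\E_0e^{2(j,\eta-\bar\eta)}\le\big(\E_0e^{2.2(j',\eta-\bar\eta)}\big)^{10/11}\big(\E_0e^{22(j'',\eta-\bar\eta)}\big)^{1/11}.
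\]
The first factor is bounded by Lemma~\ref{local}, because $2.2\cdot0.44<0.98$. The second is bounded by \eqref{GD}.
\end{proof}

\subsection*{The gain from rounding}

Assume the hypotheses of (iii), with $\kappa_0$ small. Put $\Gamma=\min(1,b^2/a)$. Then
\begin{equation}\label{scales}
\sqrt b=\kappa\Gamma,\qquad a\le b^2/\Gamma=\kappa^4\Gamma^3 .
\end{equation}
Let $x$ have the distribution \eqref{mu} on the torus. Obtain $\xi_v$ by adding to each $x_v$ an independent uniform variable on $(0,1)$. The law $\P$ of $\xi$ is reflection positive and has the density $Z^{-1}e^{\Theta(\xi)-bH(\xi)}$, where
\[
\Theta(\xi)=b\big(H(\xi)-H(x)\big)+\sum_v\log\rho(x_v),\qquad x_v=\lfloor\xi_v\rfloor .
\]
Use the coordinates
\[
\xi_u=\ell e^{y_u}\quad(u\text{ even}),\qquad\xi_v=(b\ell)^{-1}e^{y_v}\quad(v\text{ odd}),
\]
with $\ell>0$ and $\sum_{u\text{ even}}y_u=0$. Then $\eta_{uv}=\log(b\xi_u\xi_v)$, and
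\begin{equation}\label{decomp}
e^{-bH(\xi)}d\xi=Z_0\,\frac{d\ell}\ell\,\P_0(dy)
\end{equation}
for a constant $Z_0=Z_0(d,b,M)$.

\begin{lemma}\label{lower}
There is $c_1=c_1(d,\gamma)>0$ such that $Z\ge Z_0e^{c_1\Gamma|V|}$ if $\kappa_0$ is small enough.
\end{lemma}

\begin{proof}
First let $N=\infty$. For odd $v$ put $\lambda_v=b\sum_{u\sim v}\xi_u$. Then
\[
\Theta\ge\sum_{v\text{ odd}}\lambda_v(\xi_v-x_v)-\sum_v\Big(\frac a2\xi_v^2+\gamma b\xi_v\Big).
\]
Fix $\ell$. Under $\P_0$, given the even variables, an odd variable $\xi_v$ is exponential with rate $\lambda_v$. Its fractional part has mean
\[
\frac1{\lambda_v}-\frac1{e^{\lambda_v}-1}\ge\frac12-\frac{\lambda_v}{12}.
\]
For even $u$, the number $\E_0e^{y_u}$ does not depend on $u$ and is at least $1$, by Jensen's inequality. Using the second moments in Lemma~\ref{gauss}, we obtain
\[
\frac{\E_0\Theta}{|V|}\ge\frac{d-\gamma}2\,b\ell-C\Big((a+b^2)\ell^2+\frac a{(b\ell)^2}+\frac1\ell\Big).
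\]
Let $\eps\Gamma\le b\ell\le3\eps\Gamma$. By \eqref{scales}, the right-hand side is at least
\[
\Gamma\Big(\frac{d-\gamma}2\,\eps-C\big(\eps^2+\kappa^4\eps^{-2}+\kappa^2\eps^{-1}\big)\Big).
\]
This is at least $2c_1\Gamma$ if $\eps$ is a small constant and $\kappa_0$ is small. Jensen's inequality and \eqref{decomp} give $Z\ge Z_0e^{2c_1\Gamma|V|}$.

For $N=\infty$ we have $\rho(k+l)\le\rho(k)\rho(l)$. So, given all other spins, a spin exceeds an integer $k$ with probability at most $e^{-ak^2/2}$. Imposing a finite $N$ as in (iii) therefore multiplies $Z$ by at least $(1-\sqrt a)^{|V|}$. Since $\sqrt a\le\kappa^2\Gamma$, the lemma follows.
\end{proof}

In the other direction, $\xi_u\xi_v-x_ux_v\le\xi_u+\xi_v$ gives
\begin{equation}\label{F}
\Theta\le\sum_vF(\xi_v),\qquad F(z)=\Delta bz-\frac a2(z-2)_+^2 .
\end{equation}

\begin{lemma}\label{upper}
Let $\mathcal A\subset\mathcal A_0$ be events, with $\mathcal A_0$ determined by $\eta$. Suppose that $\sum_vF(\xi_v)_+\le f|V|$ on $\mathcal A$, for a number $f$. If $a=0$, suppose also that all $\xi_v\le1/b$ on $\mathcal A$. Then
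\[
\P(\mathcal A)\le A\,e^{(f-c_1\Gamma)|V|}\,\P_0(\mathcal A_0)^{1/2},
\]
where $A$ does not depend on $M$.
\end{lemma}

\begin{proof}
Fix an edge $uv$. On $\mathcal A$ we have $F(\xi_u)+F(\xi_v)\le A'-\xi_u-\xi_v$, with $A'$ independent of $M$. Hence $\Theta\le f|V|+A'-\xi_u-\xi_v$. Since $e^{-z}\le\min(1,1/z)$,
\[
\int_0^\infty e^{-\xi_u-\xi_v}\frac{d\ell}\ell\le2+|\eta_{uv}-\log b| .
\]
Now apply \eqref{decomp}, the Cauchy--Schwarz inequality, and Lemmas~\ref{local} and~\ref{lower}.
\end{proof}

\subsection*{The Peierls argument}

We use chessboard estimates on large blocks, as in the proofs of order by disorder in \cite{BCK}. Let $L\ge2$ be a power of $2$. For the cells $Q_t=Lt+\{0,\dots,L-1\}^d$ put
\[
\chi_t=\operatorname{sign}\sum_{v\in Q_t}\sigma_v\log\xi_v .
\]
Let $\mathcal D$ be the event that the signs $\chi_t$, $t\in\{0,1\}^d$, are not all equal. For an event $\mathcal A$ in the block $B_{2L}$ write $[\mathcal A]=\limsup_{M\to\infty}\|\mathcal A\|_{2L}$, the norm being taken under $\P$.

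\begin{lemma}\label{peierls}
There is $\eps_d>0$ such that, if $[\mathcal D]\le\eps_d$ for some $L$, then every limit point of the torus distributions satisfies $\E\chi_t\chi_{t'}\ge1/2$ for all $t,t'$, and the Gibbs measure is not unique.
\end{lemma}

\begin{proof}
The torus distributions are tight, and the law of $x$ under any limit point is a Gibbs measure. Call $t$ \emph{mixed} if the signs on $t+\{0,1\}^d$ are not all equal. Among any $k$ indices, at least $k/2^d$ are congruent modulo $2$. The mirror images of $\mathcal D$ in $B_{2L}$ have the same norm as $\mathcal D$, by translation invariance. So, by \eqref{chess}, under a limit point $k$ given indices are all mixed with probability at most $\eps_d^{k/2^d}$.

The sign is constant along a nearest-neighbour path of unmixed indices. Thus $\chi_t\ne\chi_{t'}$ requires a $*$-connected set of mixed indices that is infinite, or contains or surrounds $t$ or $t'$. The usual count of such sets gives $\P(\chi_t\ne\chi_{t'})\le1/4$ if $\eps_d$ is small.

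A unique Gibbs measure is tail trivial and invariant under all automorphisms of $\Z^d$. The reflection $v_1\mapsto L-1-v_1$ changes the sign of $\chi_0$. Uniqueness would therefore give $\E\chi_0\chi_t\to(\E\chi_0)^2=0$ as $|t|\to\infty$, a contradiction.
\end{proof}

It remains to find $L$ with $[\mathcal D]\le\eps_d$. Put $\delta=1$ if $\gamma>0$. If $\gamma=0$, let $\delta=\delta(d)\le1$ be the constant chosen in Case~2 below.

\medskip\noindent\textbf{Case 1: $a\ge\delta b^2$.} Here $F\le2\Delta b+\Delta^2b^2/(2a)\le C\Gamma$. Put
\[
\phi_v=\sigma_v\big(\log(\sqrt b\,\xi_v)-\bar\eta/2\big),
\]
and let $\phi_Q$ be the average of $\phi$ over a set $Q$. Then $\chi_t=\operatorname{sign}\phi_{Q_t}$, and $\phi_u-\phi_v=\sigma_u(\eta_{uv}-\bar\eta)$ for $u\sim v$. Let $\Lambda=\{0,\dots,2L-1\}^d$. For $T\ge1$, let $\mathcal R$ be the event
\[
\sum_{v\in\Lambda}|\phi_v-\phi_\Lambda|>T|\Lambda| .
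\]
It is determined by $\eta$. We estimate $[\mathcal R]$ and $[\mathcal D\setminus\mathcal R]$ separately.

For $k=1,2,4,\dots,L$ put
\[
\Psi_k=\sum_Qk^d\,|\phi_Q-\phi_{Q^*}| ,
\]
where $Q$ runs over the dyadic subcubes of side $k$ of all reflected copies of $\Lambda$, and $Q^*$ is the parent of $Q$. There are $|V|/k^d$ terms. By telescoping along straight segments between adjacent children of $Q^*$, we can write $k^d(\phi_Q-\phi_{Q^*})=(j,\eta-\bar\eta)$, with $j$ supported in $Q^*$ and $\|j\|_\infty\le Ck$. A vertex belongs to at most $2^d$ copies of $\Lambda$. Hence $\Psi_k$ is the maximum of $2^{|V|/k^d}$ forms $(j,\eta-\bar\eta)$, each with $\|j\|_\infty\le Ck$. By \eqref{GD},
\[
\E_0\exp\big(ck^{-1-d/2}\Psi_k\big)\le\exp\big(C|V|k^{-d}\big).
\]

On the dissemination of $\mathcal R$ we have $\sum_k\Psi_k>T|V|$. Since $d\ge3$, the sum of $k^{1-d/2}$ over dyadic $k$ is less than $4$. So $\Psi_k>T|V|k^{1-d/2}/4$ for some $k$. By Markov's inequality, for $T\ge C$ the $\P_0$-probability of the dissemination is at most $L\exp(-cT|V|L^{-d})$. Lemma~\ref{upper} with $f=C\Gamma$ gives
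\begin{equation}\label{rough}
[\mathcal R]\le\exp\big(C\Gamma L^d-cT\big).
\end{equation}

On $\mathcal D\setminus\mathcal R$, two cells of $\Lambda$ have averages of opposite signs, and both averages are within $2^dT$ of $\phi_\Lambda$. Hence $|\phi_\Lambda|\le2^dT$, and the average of $|\phi|$ over $\Lambda$ is at most $(2^d+1)T$. So $|\phi_v|\le T^2$ for all but a fraction $C/T$ of the vertices of $\Lambda$. Where $|\phi_v|\le T^2$, we have by \eqref{scales}
\[
F(\xi_v)\le\Delta b\xi_v\le C\sqrt b\,e^{T^2}=C\kappa\Gamma e^{T^2}.
\]
The reflected copies of $\Lambda$ cover all but a fraction $C/L$ of the torus. Therefore Lemma~\ref{upper} applies to the dissemination of $\mathcal D\setminus\mathcal R$ with $f=C\Gamma(L^{-1}+T^{-1}+\kappa e^{T^2})$, and gives
\begin{equation}\label{smooth}
[\mathcal D\setminus\mathcal R]\le\exp\Big(-\Gamma(2L)^d\big(c_1-C(L^{-1}+T^{-1}+\kappa e^{T^2})\big)\Big).
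\end{equation}

Given a constant $J\ge2^d$, choose $L$ so that $J\le\Gamma L^d<2^dJ$. Since $\Gamma\le1$, we have $L\ge J^{1/d}$. With $C$ as in \eqref{smooth}, fix the constants in the following order.
\begin{itemize}
\item Take $J$ so large that $CJ^{-1/d}\le c_1/4$ and $e^{-c_1J/4}\le\eps_d/2$.
\item Take $T$ so large that $C/T\le c_1/4$ and \eqref{rough} gives $[\mathcal R]\le\eps_d/2$.
\item Take $\kappa_0$ so small that $C\kappa_0e^{T^2}\le c_1/4$.
\end{itemize}
These choices depend only on $d$ and $\gamma$, and they give $[\mathcal D]\le\eps_d$.

\medskip\noindent\textbf{An edge estimate for $a<b^2$.} Now $\Gamma=1$ and $N\ge a^{-1/2}>1/b$, so $\Sigma:=\sum_k\rho(k)\ge c/b$. Consider the kernel
\[
\mathsf K(k,l)=\sqrt{\rho(k)\rho(l)}\,e^{-bkl}
\]
on $\ell^2(\Z_+)$. For nonincreasing $f\ge0$, the Schur test with the vector $k^{-1/2}$ gives
\begin{equation}\label{schur}
\big\|\big(f(bkl)\big)_{k,l\ge1}\big\|_{\rm op}\le b^{-1/2}\int_0^\infty f(z)z^{-1/2}dz .
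\end{equation}
Treating row and column $0$ separately, we get $\|\mathsf K\|_{\rm op}\le\sqrt{\pi/b}+2\sqrt\Sigma\le C\sqrt\Sigma$.

For a symmetric set $I\subset\Z_+^2$, let $\mathsf K_I=\mathsf K\mathbf 1_I$. Let $\mathcal E_I$ be the event that $(x_u,x_v)\in I$ for some edge $uv$ of $B_{2L}$. We claim that
\begin{equation}\label{edge}
[\mathcal E_I]\le CL^d\big(\|\mathsf K_I\|_{\rm op}/\sqrt\Sigma\big)^{2^{1-d}} .
\end{equation}
By subadditivity and \eqref{chess} with $K=1$, it suffices to bound $\|\cdot\|_1$ for the event that one edge of the unit cube has its pair in $I$. Its dissemination imposes this condition on a whole class. Drop the interactions on the edges not parallel to that class. The weight then factorises over $M^{d-1}$ lines. A fraction $2^{1-d}$ of them contribute $\operatorname{Tr}\mathsf K_I^M\le\Sigma^2\|\mathsf K_I\|_{\rm op}^{M-2}$ each. The others contribute $\operatorname{Tr}\mathsf K^M\le\Sigma^2\|\mathsf K\|_{\rm op}^{M-2}$ each. Leaving the odd vertices empty shows that $Z\ge\Sigma^{|V|/2}$, and \eqref{edge} follows.

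\medskip\noindent\textbf{Case 2: $\gamma=0$ and $a<\delta b^2$.} Take $L=2$ and $I=\{k,l\ge1\}\cup\{(0,0)\}$. Outside $\mathcal E_I$, we have $\xi_v\ge1$ on one sublattice of $B_{2L}$ and $\xi_v<1$ on the other. Hence $\mathcal D\subset\mathcal E_I$. By \eqref{schur}, $\|\mathsf K_I\|_{\rm op}\le\sqrt{\pi/b}$, while $\Sigma\ge ca^{-1/2}$. The ratio in \eqref{edge} is thus at most $C\delta^{1/4}$. Choose $\delta=\delta(d)$ so that $[\mathcal D]\le\eps_d$.

\medskip\noindent\textbf{Case 3: $\gamma>0$ and $a<b^2$.} Put $\eps=\min(1,c_1/(2\Delta))$, and let $\mathcal L$ be the event that $\xi_v\le\eps/b$ throughout $B_{2L}$. Lemma~\ref{upper} with $f=c_1/2$ gives $[\mathcal L]\le e^{-c_1(2L)^d/2}$. Fix $L$ so that this is at most $\eps_d/2$.

Let $I=\{(k,l):b(k+1)(l+1)\notin[1/T,T]\}$ and $\gamma'=\min(1,\gamma/2)$. Since $\mathsf K(k,l)\le\min(1,e^{1-\gamma'b(k+1)(l+1)})$, we have
\[
\mathsf K_I(k,l)\le f\big(b(k+1)(l+1)\big),\qquad f(z)=\mathbf 1_{\{z<1/T\}}+e^{1-\gamma'(T+z)/2}.
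\]
By \eqref{schur}, $\|\mathsf K_I\|_{\rm op}\le C(bT)^{-1/2}$. By \eqref{edge} we can fix $T=T(d,\gamma)$ so that $[\mathcal E_I]\le\eps_d/2$.

Outside $\mathcal L\cup\mathcal E_I$, some vertex of $B_{2L}$ has $x_v+1>\eps/b$. Moving along edges, we find that $x_v+1\ge c/b$ on its sublattice of $B_{2L}$ and $x_v+1\le C$ on the other. If $\kappa_0$, and hence $b$, is small enough, this excludes $\mathcal D$. Thus $[\mathcal D]\le\eps_d$.

\medskip
In each case Lemma~\ref{peierls} applies, which completes the proof of Theorem~\ref{thm}.\qed

\section{Stationary distribution of the diffusion limit}\label{diff}

For large $b$, the quadratic form in \eqref{nu} is indefinite and $\nu$ is far from log-concave. Nevertheless, there is no phase transition.

\begin{theorem}\label{thm2}
Let $a>0$ and $b\ge0$. On $\Z^d$, $d\ge1$, the weights \eqref{nu} have a unique Gibbs measure. On every finite graph,
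\[
\Var_\nu f\le\frac1{2a}\int|\nabla f|^2d\nu
\]
for smooth $f\in L^2(\nu)$. That is, the limit diffusion has spectral gap at least $2a$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{uniq} applies with $p_s(dx)\propto e^{-ax^2/2-sx}dx$ on $\R_+$. Integration by parts gives $s\,m(s)=1-a\int x^2p_s(dx)$, which is strictly increasing in $s$. This gives uniqueness for $b>0$, with $\omega=0$. For $b=0$ the spins are independent.

In the coordinates $y_v=\log x_v$, the measure $\nu$ has the potential
\[
\frac a2\sum_ve^{2y_v}+b\sum_{uv\in E}e^{y_u+y_v}-\sum_vy_v .
\]
Its Hessian is at least $\operatorname{diag}(2ax_v^2)$. Since $\partial_{y_v}=x_v\partial_{x_v}$, the inequality follows from \eqref{BL}.
\end{proof}

The constant is attained for $b=0$ and $f=x_v^2$. Applying \eqref{BL} after a change of variables on the orthant is a known device, see \cite[Section 6]{Klartag}. Uniqueness for truncated Gaussian fields with a convex Hamiltonian and bounded spins was proved in \cite{FG}.

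\begin{remark}
{\rm
Under the hypotheses of Theorem~\ref{thm}(iii), the spectral gap of the CTMC on the torus tends to zero as $M\to\infty$ through powers of $2$. Indeed, take the sum of $\E(\chi_t\mid x)$ over $k$ fixed cells. It has mean zero, and its variance is at least $k(k-1)/2-o(1)$ by Lemma~\ref{peierls}. Its Dirichlet form is at most $4e^{\gamma b}kL^d$, and $k$ is arbitrary.
}
\end{remark}

\section{Open problem}\label{open}

Theorem~\ref{thm} locates the threshold in $a$ up to a constant factor. It does not show that there is a single transition point. Also, part (iii) uses $d\ge3$ in an essential way, so the ordered half of the planar prediction in \cite{Huang} remains open.

Let $\gamma=0$ and $N=\infty$. Let $m_k$ be the limit of $\E_0e^{k(y_0+\bar\eta/2)}$ as $M\to\infty$, assuming that it exists. The computation in Lemma~\ref{lower} suggests that, at $\ell=b^{-1/2}e^{r+\bar\eta/2}$, the free energy per vertex is approximately
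\[
\frac{a\,m_2}{2b}\cosh2r-d\sqrt b\,m_1\cosh r .
\]
This function has two minima exactly when $a\,b^{-3/2}<d\,m_1/(2m_2)$. In the plane the massless field should be delocalised, with $m_1/m_2$ tending to zero as $M\to\infty$.

\begin{conjecture}
Let $\gamma=0$, $N=\infty$ and $d\ge2$. For small $b$ there is $a_c(b)$ such that the Gibbs measure is unique for $a>a_c(b)$ and is not unique for $a<a_c(b)$. As $b\to0$, the ratio $a_c(b)/b^{3/2}$ tends to $d\,m_1/(2m_2)$ if $d\ge3$, and to zero if $d=2$.
\end{conjecture}

\begin{thebibliography}{99}

\bibitem{And} E. Andriolo, M. Nguyen, E. Richards and T. Sulejmanpasic. Proof of entropic order in generalized Ising models. arXiv:2604.09768.

\bibitem{Biskup} M. Biskup. Reflection positivity and phase transitions in lattice spin models. In \emph{Methods of Contemporary Mathematical Statistical Physics}, Lecture Notes in Math. 1970, Springer, 2009.

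\bibitem{BCK} M. Biskup, L. Chayes and S. A. Kivelson. Order by disorder, without order, in a two-dimensional spin system with $O(2)$ symmetry. \emph{Ann. Henri Poincar\'e} 5 (2004).

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

\bibitem{BLL} H. J. Brascamp, E. H. Lieb and J. L. Lebowitz. The statistical mechanics of anharmonic lattices. \emph{Bull. Inst. Internat. Statist.} 46 (1975).

\bibitem{FG} P. A. Ferrari and S. P. Grynberg. No phase transition for Gaussian fields with bounded spins. \emph{J. Stat. Phys.} 130 (2008).

\bibitem{Finch} S. R. Finch. \emph{Mathematical Constants}. Cambridge University Press, 2003.

\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon. Phase transitions and reflection positivity. I. \emph{Comm. Math. Phys.} 62 (1978).

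\bibitem{GHM} H.-O. Georgii, O. H\"aggstr\"om and C. Maes. The random geometry of equilibrium phases. In \emph{Phase Transitions and Critical Phenomena} 18, Academic Press, 2001.

\bibitem{Han} Y. Han, X. Huang, Z. Komargodski, A. Lucas and F. K. Popov. Entropic order. \emph{Nature Commun.} 17 (2026), 87.

\bibitem{Huang} X. Huang, Z. Komargodski, A. Lucas, F. K. Popov and T. Sulejmanpasic. Minimal models of entropic order. arXiv:2512.07980.

\bibitem{JVS} S. Janson, V. Shcherbakov and S. Volkov. Long term behaviour of a reversible system of interacting random walks. \emph{J. Stat. Phys.} 175 (2019).

\bibitem{Klartag} B. Klartag. Poincar\'e inequalities and moment maps. arXiv:1104.2791.

\bibitem{MP} A. Magazinov and R. Peled. Concentration inequalities for log-concave distributions with applications to random surface fluctuations. \emph{Ann. Probab.} 50 (2022).

\bibitem{Mehta} R. Mehta. Order by disorder up to arbitrarily high temperature. arXiv:2604.28026.

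\bibitem{PS} A. Puhalskii and V. Shcherbakov. A diffusion limit for Markov chains with log-linear interaction on a graph. arXiv:2501.09323.

\end{thebibliography}

\end{document}
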